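\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\HAM}{\mathsf{HAM}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Compare}{\mathsf{Compare}}

\title{Binary Relaxed Locally Decodable Codes:\\ Separation at Four Queries and Polynomial Length at Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Locally Decodable Code (LDC) allows each bit of an $n$-bit message to be recovered from a few positions of a corrupted codeword. In a Relaxed LDC (RLDC), the decoder may also abort when the word is corrupted. Block et al.\ proved that binary $2$-query RLDCs have exponential length, and asked how many queries are needed for polynomial length.

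We work in their model: the alphabet is binary, a constant fraction of the word may be corrupted, and the decoder is adaptive, has perfect completeness, and errs with probability bounded below $1/2$. We prove that every $3$-query RLDC, linear or not, is an LDC with a constant number of queries. We then construct a $4$-query RLDC of length $n^{O(\log\log n)}$ that is not an LDC with any constant number of queries. Four is therefore the exact query complexity at which this separation occurs. Finally, we construct a $5$-query RLDC of polynomial length.

It follows that the least number of queries permitting polynomial length is at most five, and that it is four or five unless constant-query LDCs of polynomial length exist.
\end{abstract}

\section{Introduction}

A Locally Decodable Code (LDC) \cite{KT00} is an encoding $C\colon\bits^n\to\bits^m$ from which any chosen message bit can be recovered by reading $q$ positions, even after a constant fraction of the codeword has been changed. The central problem about these codes is to determine the best \emph{length} $m$ for a constant \emph{query complexity} $q$.

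For $q=2$ the answer is $2^{\Theta(n)}$ \cite{KW04}. For $q\ge3$ the known lower bounds are polynomial; for example, $m=\widetilde\Omega(n^3)$ when $q=3$ \cite{AGKM23}. All known constructions are super-polynomial. Matching vector codes \cite{Yek08,Efr12} have subexponential length, and Ball, Podolskii, and Prior \cite{BPP26} recently obtained $m=2^{2^{O((\log\log n)^2)}}$ with three queries.

Ben-Sasson, Goldreich, Harsha, Sudan, and Vadhan \cite{BGHSV06} found that much shorter codes exist if the decoder may answer ``$\bot$'' on a corrupted word. We use the version of their notion studied by Block et al.\ \cite{BBC26}.

\begin{definition}\label{def:rldc}
A code $C\colon\bits^n\to\bits^m$ is a $(q,\delta,\alpha)$-Relaxed Locally Decodable Code (RLDC) if there is a randomized decoder that receives $i\in[n]$, makes at most $q$ possibly adaptive queries to $y\in\bits^m$, and satisfies the following for all $x$ and $i$.
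\begin{enumerate}
\item (Perfect completeness.) If $y=C(x)$, the output is always $x_i$.
\item (Relaxed decoding.) If $y$ differs from $C(x)$ in at most $\delta m$ positions, the output lies in $\{x_i,\bot\}$ with probability at least $\alpha$.
\end{enumerate}
We call $1-\alpha$ the \emph{error} of the decoder.\footnote{As in \cite{BBC26}, we do not impose the additional ``success rate'' condition considered in \cite{BGHSV06}.}
\end{definition}

For every sufficiently large constant $q$ there are RLDCs of length $n^{1+O(1/q)}$ \cite{BGHSV06,AS21}. In contrast, Block et al.\ \cite{BBC26} showed that a $(2,\delta,1/2+\eps)$-RLDC has length $2^{\Omega(n)}$, by extracting a standard LDC from it. Hence there is a ``phase transition'' to polynomial length at some constant query complexity, and they asked where it lies.

Little has been known about its location. Grigorescu, Kumar, Manohar, and Mon \cite{GKMM25} estimate that the construction of \cite{BGHSV06} needs at least $10^7$ queries to have error below $1/2$. They give a $15$-query code of length $n^{O(\log\log n)}$ that is not a constant-query LDC, and they prove that \emph{linear} binary $3$-query RLDCs with error below $1/2$ are LDCs. Gur, Minzer, Weissenberg, and Zheng \cite{GMWZ25} achieve three queries and length $\widetilde O(n^2)$ over a large constant alphabet. Reading their symbols bit by bit takes an unspecified constant number of queries.

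\subsection{Our Results}

All codes in this paper are binary. Our first result shows that three queries are too few for the relaxation to avoid standard local decoding. It makes no assumption on the encoding.

\begin{theorem}\label{thm:three}
Let $\delta,\eps\in(0,1/2)$. Every $(3,\delta,1/2+\eps)$-RLDC is a $(q,\delta',2/3)$-LDC, where $q=2^{O(1/\eps^2)}$ and $\delta'=\delta\cdot2^{-O(1/\eps^2)}$.
\end{theorem}

With one more query, the conclusion fails.

\begin{theorem}\label{thm:four}
Fix $\gamma\in(0,1/16)$. For every sufficiently large power of two $n$, there is a $(4,\gamma/8,9/16-\gamma)$-RLDC of length $n^{O_\gamma(\log\log n)}$. Moreover, for all fixed $\delta',\eps'>0$ and all sufficiently large $n$, this code is not a $(q,\delta',1/2+\eps')$-LDC for any $q\le\frac{\log n}{3\log\log n}$.
\end{theorem}

A fifth query gives polynomial length.

\begin{theorem}\label{thm:five}
Fix $\gamma\in(0,1/100)$. For every $n\ge2$, there is a $(5,\gamma/8,0.51-\gamma)$-RLDC of length $n^{O_\gamma(1)}$.
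\end{theorem}

Both constructions are nonlinear and have adaptive decoders. Together with the lower bound of \cite{BBC26}, Theorems~\ref{thm:three} and~\ref{thm:five} give the following.

\begin{corollary}\label{cor:threshold}
Let $q^*$ be the least $q$ for which there are constants $\delta,\eps>0$ and $(q,\delta,1/2+\eps)$-RLDCs of length $n^{O(1)}$. Then $3\le q^*\le5$. Furthermore, $q^*\in\{4,5\}$ unless there are $(O(1),\Omega(1),2/3)$-LDCs of polynomial length.
\end{corollary}

An unconditional proof that $q^*\ge4$ would give a super-polynomial lower bound for $3$-query LDCs with perfect completeness, which is a long-standing open problem.

\subsection{Technical Overview}

\paragraph{Two Attacks on a Three-query Decoder.}
Fix $i$, and call a position \emph{heavy} if the decoder is unusually likely to use it and \emph{light} otherwise. An adversary can afford to rewrite all heavy positions. One attack copies them from a codeword with the wrong value of $x_i$. This works well when the decoder compares heavy bits with each other. A second attack redraws every heavy bit separately, from its distribution under the wrong value of $x_i$ conditioned on a few related light bits. This works well when the decoder compares heavy bits with light ones.

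Suppose that a constant number of light bits reveal almost nothing about $x_i$. We show that using the two attacks with probabilities $4/7$ and $3/7$ then fools the decoder with probability at least about $1/2$. This follows from one inequality summed over the eight leaves of a decision tree (Lemma~\ref{lem:tree}). So the light bits must reveal $x_i$, and the minimax theorem turns this into a worst-case decoder.

\paragraph{Three Queries Simulate Two Questions to a Linear Function.}
Our codewords contain a base encoding, together with tables that certify message bits. The adversary may replace a table by an arbitrary function $A$. Nevertheless, for a random point $f$, the two bits $A(f)+A(f+\varphi)$ and $A(f)+A(f+\psi)$ are distributed exactly as the values at $\varphi,\psi$ of a random \emph{linear} function. We therefore need no linearity test. With four queries we can ask two questions to a linear function and read one base bit.

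\paragraph{Beating One Half with One Base Bit.}
Comparing a false prediction with one balanced bit catches it only half of the time. We do better by choosing the comparison adaptively. Let $L$ be a random two-bit hash of a block of the base encoding, and ask the table whether $L$ takes a random value $c$. If it says yes, we read the indicator of this event, which supports a false table with probability only $1/4$. If it says no, we compare a balanced bit. A table describing a wrong block survives with probability
\[
\tfrac14\cdot\tfrac14+\tfrac34\cdot\tfrac12=\tfrac7{16}.
\]
Lemma~\ref{lem:compare} shows that no other linear function that misreports the block does better.

\paragraph{Polynomial Length.}
The four-query tables describe whole lines in a Reed--Muller code, which makes them slightly too long. For Theorem~\ref{thm:five} we use tables of constant size, indexed by the questions of a repeated two-player game. Such a table can agree with the base encoding and still certify the wrong bit. The fifth query cross-checks it against a second table. For a table that cheats in this way, the cross-check makes one answer almost uniformly random. A mixture of three tests then keeps the error near $0.49$.

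\subsection{Open Questions}

\paragraph{Four or Five.}
We do not know whether four queries permit polynomial length. Our four-query analysis would give this if the lines of the Reed--Muller code could be replaced by local views of $O(\log n)$ bits in a code of polynomial length. That would itself yield new LDCs with $O(\log n)$ queries.

\paragraph{Preserving the Query Complexity.}
The decoder in Theorem~\ref{thm:three} makes more than three queries, so the theorem does not transfer the cubic bound of \cite{AGKM23}. Does that bound hold for all binary adaptive $3$-query RLDCs?

\paragraph{Other Parameters.}
It would be interesting to find the corresponding thresholds for non-adaptive decoders and for error $1/3$. The exponent in Theorem~\ref{thm:five} comes from parallel repetition, and we have not tried to make it small.

\subsection{Other Related Work}

\paragraph{From RLDCs to LDCs.}
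Overwriting a small set of positions with another codeword is the key step in \cite{BBC26}. Grigorescu et al.\ \cite{GKMM25} apply it to heavy positions of linear codes. For these codes their conclusion is stronger than that of Theorem~\ref{thm:three}, since their LDC still makes three queries. Cheng, Li, and Mao \cite{CLM26} resample heavy positions uniformly. They treat nonlinear codes with non-adaptive decoders and error below $2^{-q}$, which is $1/8$ for three queries. Our conditional resampling uses an energy increment argument of the kind used in correlation rounding \cite{BRS11}. For general constant $q$, Goldberg, Gur, and Saraogi \cite{GGS26} prove the lower bound $m=n^{1+\Omega(1/q)}$.

\paragraph{Constructions.}
The layout of a base code followed by proofs of the message bits is due to \cite{BGHSV06}. The closest predecessor of Theorem~\ref{thm:four} is the $15$-query code of \cite{GKMM25}, which is linear and has error $1/3$. We follow it in combining Reed--Muller and Hadamard encodings. Several tools come from query-efficient PCPs: Fourier decoding into a repeated game \cite{Has01}, its use with Hadamard tables \cite{Kho01}, sharing queries between tests \cite{ST00}, and saving a query through adaptivity \cite{GLST98}. For linear RLDCs, adaptivity is known to be unnecessary \cite{Gol24,GKMM25}.

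\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $y_S$ for the restriction of $y$ to $S$, and $\HAM$ for Hamming distance. The indicator of a statement $P$ is $\mathbf 1[P]$. Logarithms are in base two. For a vector space $V$ over $\F_2$, the space of linear functions $V\to\F_2$ is $V^*$.

\begin{definition}
A code $C\colon\bits^n\to\bits^m$ is a $(q,\delta,\alpha)$-LDC if some randomized $q$-query decoder, given $i$ and access to $y$, outputs $x_i$ with probability at least $\alpha$ whenever $\HAM(y,C(x))\le\delta m$.
\end{definition}

A relaxed decoder for the index $i$ is a distribution $\cT_i$ over decision trees of depth at most $q$, with leaves labeled $0$, $1$, or $\bot$. We write $\Pos(T)$ for the set of positions appearing anywhere in the tree $T$. By perfect completeness, every tree in the support of $\cT_i$ outputs $x_i$ on $C(x)$, for every $x$.

The next two results are needed only for Theorem~\ref{thm:five}.

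\begin{theorem}[\cite{GGK19}; see also \cite{GRR20}]\label{thm:linear}
There are constants $q_0$ and $\delta_0>0$ such that for every $n\ge2$ there is a linear $(q_0,\delta_0,2/3)$-RLDC $C_0\colon\F_2^n\to\F_2^N$ with $N=n^{O(1)}$.
\end{theorem}

In a two-player game, a referee sends correlated questions to two non-communicating players and applies a predicate to the questions and answers. The \emph{value} is the best winning probability. In the $k$-fold repetition, the players receive $k$ independent pairs of questions at once and must win all $k$ copies.

\begin{theorem}[\cite{Raz98}]\label{thm:raz}
For all $\rho>0$ and $s\ge1$ there is $\kappa<1$ with the following property. If a game has value at most $1-\rho$ and answers of at most $s$ bits, then its $k$-fold repetition has value at most $\kappa^k$.
\end{theorem}

\section{Three-Query RLDCs are LDCs}\label{sec:three}

In this section we prove Theorem~\ref{thm:three}. Fix a $(3,\delta,1/2+\eps)$-RLDC $C$ and an index $i$, and let $T\sim\cT_i$. We may assume that $m\ge3$. By removing repeated queries and adding dummy ones, we may also assume that every tree is complete of depth three and repeats no position along a path. It then has seven internal nodes and eight leaves.

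Let $p_j=\Pr[j\in\Pos(T)]$ and
\[
H=\{j\in[m]:p_j>7/(\delta m)\}.
\]
Positions in $H$ are \emph{heavy}, and the others are \emph{light}. Since $\sum_jp_j\le7$, we have $|H|\le\delta m$. We write $H(T)=\Pos(T)\cap H$.

\subsection{Anchor Sets}

We attach to each heavy position $h$ a random set $N_k(h)$ of light positions, its \emph{anchors} at level $k$. Let $N_0(h)=\emptyset$. Given the distributions at level $k$, define
\[
Q_k(T)=(\Pos(T)\setminus H)\ \cup\bigcup_{h\in H(T)}N_k(h),
\]
using independent samples of the sets $N_k(h)$. To sample $N_{k+1}(h)$, draw $T$ from $\cT_i$ conditioned on $h\in\Pos(T)$, and output a sample of $Q_k(T)$.

Put $K=\lceil49/\eps^2\rceil$. Throughout this section, $Q$ denotes $Q_k(T)$ for $T\sim\cT_i$ and a uniform $k\in\{0,\dots,K-1\}$. It is sampled together with the sets $N_k(h)$, $h\in H(T)$, that it contains. These sets $Q$ will be the queries of our LDC decoder.

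\begin{claim}\label{clm:smooth}
We always have $|Q|\le7^K$, and $\Pr[j\in Q]\le7^{K+1}/(\delta m)$ for every $j$.
\end{claim}
\begin{proof}
Induction gives $|Q_k(T)|\le7^{k+1}$. Heavy positions never belong to $Q$. For a light $j$, let $\rho_k=\Pr[j\in Q_k(T)]$. Then $\rho_0=p_j$ and
\[
\rho_{k+1}\le p_j+\sum_{h\in H}p_h\Pr[j\in N_{k+1}(h)]
=p_j+\E\big[|H(T)|\cdot\mathbf 1[j\in Q_k(T)]\big]\le p_j+7\rho_k.
\]
Hence $\rho_k\le7^{k+1}p_j\le7^{k+2}/(\delta m)$.
\end{proof}

Now let $\mu_0,\mu_1$ be arbitrary distributions on messages, with $\mu_c$ supported on $\{x:x_i=c\}$. For $S\subseteq[m]$, let $\TV(S)$ be the total variation distance between the distributions of $C(x)_S$ under $\mu_0$ and under $\mu_1$. Also define
\[
r^S_{c,h}(x)=\Pr_{x'\sim\mu_c}\big[C(x')_h=1\ \big|\ C(x')_S=C(x)_S\big],
\]
taking the value $0$ if the condition has probability zero. The next claim says that the anchors of $h$ predict it almost as well as all of $Q$ does.

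\begin{claim}\label{clm:saturate}
For each $c\in\bits$,
\[
\E\Big[\sum_{h\in H(T)}\E_{x\sim\mu_c}\big|r^{Q}_{c,h}(x)-r^{N_k(h)}_{c,h}(x)\big|\Big]\le\eps.
\]
\end{claim}
\begin{proof}
Let $\|\cdot\|$ be the norm of $L^2(\mu_c)$, and put $\Phi_k=\sum_{h\in H}p_h\,\E\|r^{N_k(h)}_{c,h}\|^2\in[0,7]$. For fixed $k$, the definitions give
\[
\Phi_k=\E\sum_{h\in H(T)}\big\|r^{N_k(h)}_{c,h}\big\|^2,
\qquad
\Phi_{k+1}=\E\sum_{h\in H(T)}\big\|r^{Q_k(T)}_{c,h}\big\|^2.
\]
Conditional expectations are orthogonal projections, and $N_k(h)\subseteq Q_k(T)$. Therefore
\[
\Phi_{k+1}-\Phi_k=\E\sum_{h\in H(T)}\big\|r^{Q_k(T)}_{c,h}-r^{N_k(h)}_{c,h}\big\|^2.
\]
The average of the left side over $k$ is at most $7/K$. Since $|H(T)|\le7$, the Cauchy--Schwarz inequality bounds the quantity in the claim by $\sqrt{49/K}\le\eps$.
\end{proof}

\subsection{An Inequality for a Single Tree}

Fix an outcome of $T$ and $Q$. For $c\in\bits$, draw $x\sim\mu_c$ and fill the light positions according to $C(x)$. Consider two ways of filling the heavy positions.
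\begin{itemize}
\item Copy them from $C(x')$ for an independent $x'\sim\mu_c$. Let $D_c$ be the probability that $T$ then outputs $c$.
\item Set each heavy position $h$ to $1$ with probability $r^Q_{c,h}(x)$, independently. Let $R_c$ be the probability that $T$ then outputs $c$.
\end{itemize}

\begin{lemma}\label{lem:tree}
$4(D_0+D_1)+3(R_0+R_1)\ge7-\TV(Q)$.
\end{lemma}
\begin{proof}
Consider a leaf $v$ whose path contains $d=d_v$ heavy positions. Let $E_v$ be the set of messages whose codewords match the path on its heavy positions. Define $F_v$ in the same way for its light positions. Membership in $F_v$ is determined by $C(x)_Q$.

If $v$ has label $c\in\bits$, put
\[
a=a_v=\mu_c(E_v\cap F_v),\qquad b=b_v=\mu_c(F_v),
\]
and let $D(v)$ and $R(v)$ be the contributions of $v$ to $D_c$ and $R_c$. If $v$ has label $\bot$, put $a=D(v)=R(v)=0$ and $b=\mu_0(F_v)$. We claim that every leaf satisfies
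\begin{equation}\label{eq:leaf}
4D(v)+3R(v)\ \ge\ 5a+2^{-d}b-\tfrac12.
\end{equation}

This is clear if $b=0$, so assume $b>0$. We first observe that
\begin{equation}\label{eq:DR}
D(v)\ge ab,\qquad\text{and}\qquad R(v)\ge a^d/b^{d-1}\quad\text{if }d\ge1.
\end{equation}
Both bounds are trivial for the label $\bot$. For the label $c$, the first holds because $D(v)=\mu_c(E_v)\,b$. For the second, let $\phi(x)$ be the conditional probability of $E_v$ given $C(x)_Q$, under $\mu_c$. Each of the $d$ redrawn bits matches the path with probability at least $\phi(x)$. Thus $R(v)\ge b\,\E[\phi^d\mid F_v]$. Since $\E[\phi\mid F_v]=a/b$, Jensen's inequality gives the bound.

Let $\sigma$ be the left side of \eqref{eq:leaf} minus the right side. We check that $\sigma\ge0$, using \eqref{eq:DR} and $0\le a\le b\le1$.
\begin{itemize}
\item If $d=0$, then some codeword reaches $v$, so its label is not $\bot$. Hence $D(v)=R(v)=a=b$ and $\sigma=b+\frac12$.
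\item If $d=1$, then $\sigma\ge2a(2b-1)+\frac{1-b}2$. This is nonnegative for $b\ge\frac12$. For $b<\frac12$ it is at least its value at $a=b$, namely $4b^2-\frac52b+\frac12>0$.
\item If $d=2$, put $u=a-\frac b2$ and $w=b-\frac12$. Then
\[
\sigma\ge4ab+\frac{3a^2}b-5a-\frac b4+\frac12=\frac{3u^2}b+4uw+2w^2\ge u^2+2(u+w)^2.
\]
\item If $d=3$, then $b=1$ and $\sigma\ge3a^3-a+\frac38$. On $[0,1]$ this is smallest at $a=\frac13$, where it is positive.
\end{itemize}

Now sum \eqref{eq:leaf} over the eight leaves. Perfect completeness gives $\sum_va_v=2$. For every $x$ we have $\sum_v2^{-d_v}\mathbf 1[x\in F_v]=1$, since the terms are the probabilities of reaching the leaves when the heavy bits are uniformly random. Let $g(x)\in[0,1]$ be the part of this sum coming from leaves labeled $1$. It depends only on $C(x)_Q$, so
\[
\sum_v2^{-d_v}b_v=\E_{\mu_0}[1-g]+\E_{\mu_1}[g]\ge1-\TV(Q).
\]
The right sides of \eqref{eq:leaf} therefore add up to at least $10+1-\TV(Q)-4$.
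\end{proof}

\subsection{The Standard Decoder}

\begin{lemma}\label{lem:distinguish}
For all $\mu_0,\mu_1$ as above, $\E[\TV(Q)]\ge\eps/2$.
\end{lemma}
\begin{proof}
Let $\Delta=\E[\TV(Q)]$ and fix $c$. Draw the true message $x$ from $\mu_{1-c}$. Since $|H|\le\delta m$, any way of rewriting the heavy positions of $C(x)$ makes the decoder output $c$ with probability at most $1/2-\eps$.

First, copy the heavy positions from $C(x')$ for an independent $x'\sim\mu_c$. For fixed $T$ and $Q$, the probability of the output $c$ depends on $x$ only through $C(x)_Q$. Drawing $x$ from $\mu_c$ instead changes it by at most $\TV(Q)$. Hence
\[
\E[D_c]\le\tfrac12-\eps+\Delta.
\]

Second, choose a uniform level $k$ and independent sets $N_k(h)$ for all $h\in H$. Set each heavy position $h$ to $1$ with probability $r^{N_k(h)}_{c,h}(x)$, independently. This attack does not depend on the decoder's tree $T$. Together with $T$, the chosen sets determine a set $Q$ with the distribution defined above. Once more the probability of the output $c$ depends on $x$ only through $C(x)_Q$, so we may draw $x$ from $\mu_c$ at an expected cost of $\Delta$. By Claim~\ref{clm:saturate} and a coupling of the bits in $H(T)$, we may then replace each $r^{N_k(h)}_{c,h}$ by $r^Q_{c,h}$ at an expected cost of $\eps$. Hence
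\[
\E[R_c]\le\tfrac12+\Delta.
\]

Lemma~\ref{lem:tree} now yields $7-\Delta\le8(\frac12-\eps+\Delta)+6(\frac12+\Delta)$. That is, $\Delta\ge8\eps/15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For a family $g$ of functions $g_S\colon\bits^S\to[0,1]$, one for each $S\subseteq[m]$, let $G(y)=\E_Q[g_Q(y_Q)]$. The distribution of $Q$ does not depend on $\mu_0$ or $\mu_1$. The quantity
\[
\E_{x\sim\mu_1}G(C(x))-\E_{x\sim\mu_0}G(C(x))
\]
is affine in $g$ and in the pair $(\mu_0,\mu_1)$, and both range over compact convex sets. Its maximum over $g$ is $\E[\TV(Q)]$, which is at least $\eps/2$ by Lemma~\ref{lem:distinguish}. By the minimax theorem, one family $g$ achieves $\eps/2$ for all pairs. Taking point masses, we obtain a number $\theta$ such that
\[
G(C(x))\ge\theta+\eps/4\ \text{ if }x_i=1,\qquad G(C(x))\le\theta-\eps/4\ \text{ if }x_i=0.
\]

Let $\delta'=\eps\delta/(8\cdot7^{K+1})$. If $\HAM(y,C(x))\le\delta'm$, then $Q$ contains a corrupted position with probability at most $\eps/8$, by Claim~\ref{clm:smooth}. So $|G(y)-G(C(x))|\le\eps/8$. The decoder averages $g_Q(y_Q)$ over $O(1/\eps^2)$ independent samples of $Q$, and outputs $1$ exactly when the average exceeds $\theta$. By Hoeffding's inequality it is correct with probability at least $2/3$. It makes $O(7^K/\eps^2)=2^{O(1/\eps^2)}$ queries.
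\end{proof}

\section{A Four-Query RLDC that is not an LDC}\label{sec:four}

We first develop the tools shared by our two constructions, and then prove Theorem~\ref{thm:four}. From now on, sums of bits are taken in $\F_2$.

\subsection{Tables and the Comparison Procedure}\label{sec:tools}

Let $V$ be a finite vector space over $\F_2$ and let $A\colon V\to\F_2$ be arbitrary. For $Z\in V^*$, let $\widehat A(Z)=\E_{f\in V}(-1)^{A(f)+Z(f)}$. By Parseval's identity, the numbers $\widehat A(Z)^2$ form a probability distribution on $V^*$, the \emph{spectral distribution} of $A$.

\begin{lemma}\label{lem:spectral}
Let $f\in V$ be uniform, and draw $Z$ from the spectral distribution of $A$. For all $\varphi,\psi\in V$, the pairs
\[
\big(A(f)+A(f+\varphi),\ A(f)+A(f+\psi)\big)\qquad\text{and}\qquad\big(Z(\varphi),Z(\psi)\big)
\]
have the same distribution. This remains true if $\psi$ is chosen as a function of the first bit.
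\end{lemma}
\begin{proof}
Fourier expansion gives $\E_f(-1)^{A(f)+A(f+\chi)}=\E_Z(-1)^{Z(\chi)}$ for every $\chi\in V$. Take $\chi=\varphi$, $\psi$, and $\varphi+\psi$. This shows that the first bit, the second bit, and their sum have the same biases in the two pairs. These three biases determine a distribution on $\F_2^2$. For the last statement, compute the probability of an outcome $(s,s')$ using the fixed vector $\psi$ that is chosen after seeing $s$.
\end{proof}

\paragraph{Blocks.}
Let $\Gamma=\F_2^k$. A multiset $\cL$ of linear maps $L=(L_1,L_2)\colon\Gamma\to\F_2^2$ is \emph{$\eta$-good} if $\Pr_{L\in\cL}[L(w)=0]\le\frac14+\eta$ for every $w\ne0$. The set of all linear maps is $0$-good. For $\eta>0$, Hoeffding's inequality and a union bound show that $\lceil k/\eta^2\rceil$ random maps are $\eta$-good with positive probability.

A \emph{seed} is a triple $(L,c,\ell)\in\cL\times\F_2^2\times\Gamma^*$. For this seed, the two \emph{probe bits} of a block $w\in\Gamma$ are $\mathbf 1[L(w)=c]$ and $\ell(w)$.

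\paragraph{Tables.}
Let $U$ be a finite vector space over $\F_2$, equipped with a function $e\in U^*$ and linear maps $\beta_t\colon U\to\Gamma$ for $t$ in an index set $I$. We think of $a\in U$ as a local view, which asserts that the message bit is $e(a)$ and that certain blocks equal $\beta_t(a)$.

Let $V=U^*\oplus\F_2^{I\times\cL}$, and denote the basis vectors of the second summand by $\langle t,L\rangle$. The \emph{table of $a$} lists all values of the linear function $Z_a\in V^*$ defined by
\[
Z_a(\varphi)=\varphi(a)\quad(\varphi\in U^*),\qquad Z_a(\langle t,L\rangle)=L_1(\beta_t(a))\,L_2(\beta_t(a)).
\]
An arbitrary $Z\in V^*$ agrees on $U^*$ with $Z_a$ for a unique $a\in U$, which we call its \emph{label}. Put $\tau_{t,L}=Z(\langle t,L\rangle)+Z_a(\langle t,L\rangle)$. For $c\in\F_2^2$, define
\[
\varphi_{t,L,c}=\langle t,L\rangle+(c_2+1)\,L_1\circ\beta_t+(c_1+1)\,L_2\circ\beta_t\ \in V.
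\]
Expanding $\mathbf 1[L(w)=c]=(L_1(w)+c_1+1)(L_2(w)+c_2+1)$ gives
\begin{equation}\label{eq:hash}
Z(\varphi_{t,L,c})+\mathbf 1[c=0]=\mathbf 1[L(\beta_t(a))=c]+\tau_{t,L}.
\end{equation}
Note that $\tau_{t,L}$ does not depend on $c$.

\paragraph{The Procedure $\Compare(t)$.}
The procedure asks two questions to a linear function $Z$ and reads one probe bit of a block $w$.
\begin{enumerate}
\item Choose a uniform seed $(L,c,\ell)$. Ask for $Z(\varphi_{t,L,c})$, and let $s=Z(\varphi_{t,L,c})+\mathbf 1[c=0]$.
\item If $s=0$, ask for $Z(e+\ell\circ\beta_t)$, read $\ell(w)$, and output their sum.
\item If $s=1$, ask for $Z(e)$ and read $\mathbf 1[L(w)=c]$. Output $Z(e)$ if this bit is $1$, and $\bot$ otherwise.
\end{enumerate}

\begin{lemma}\label{lem:compare}
Suppose that $\cL$ is $\eta$-good and that $Z$ has label $a$.
\begin{enumerate}
\item If $\beta_t(a)=w$, the output lies in $\{e(a),\bot\}$. If also $Z=Z_a$, the output is $e(a)$.
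\item If $\beta_t(a)\ne w$, each of the values $0$ and $1$ is output with probability at most $\frac7{16}+\frac\eta4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w'=\beta_t(a)$. When $s=0$ the output is $e(a)+\ell(w+w')$, and when $s=1$ it is $e(a)$ or $\bot$. If $Z=Z_a$ and $w'=w$, then $s=\mathbf 1[L(w)=c]$ by \eqref{eq:hash}, so $\bot$ is never output. This proves the first part.

Suppose that $w'\ne w$, and fix $L$. The bit $\ell(w+w')$ is uniform and independent of $s$. So each value is output with probability at most
\[
\tfrac12\Pr_c[s=0]+\Pr_c[s=1\text{ and }L(w)=c].
\]
If $\tau_{t,L}=0$, then $s=1$ only for $c=L(w')$, and this expression equals $\frac38+\frac14\mathbf 1[L(w)=L(w')]$. If $\tau_{t,L}=1$, then $s=0$ only for $c=L(w')$, and it is at most $\frac18+\frac14=\frac38$. Averaging over $L$ gives at most $\frac38+\frac14(\frac14+\eta)$.
\end{proof}

\paragraph{Layout of the Codes.}
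In both constructions, a message determines a family of blocks $w_z\in\Gamma$ and a family of tables. The codeword consists of the tables and a \emph{base part}. The base part lists the pair of probe bits for every $z$ and every seed. We repeat this list the least number of times that makes it at least $n$ times as long as all the tables together.

Our decoders choose a uniformly distributed $z$, a uniform seed, and a uniform copy of the list. They read at most one base bit, taken from the chosen pair. There are at least $m/4$ pairs, so $\delta m$ errors touch the chosen pair with probability at most $4\delta$. We may therefore analyze the decoders with an \emph{uncorrupted base part and arbitrary tables}, and add $4\delta$ to the error.

\subsection{The Code and its Decoder}

Let $n=2^r$, and index the message bits by $\bits^r$. Let $k$ be the least integer with $r/(2^k-1)\le\gamma/4$, so that $k=\log r+O_\gamma(1)$. Let $\F$ be the field with $2^k$ elements, identified with $\Gamma$ as a vector space. Fix a $\gamma$-good multiset $\cL$ of size $\lceil k/\gamma^2\rceil$.

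For a message $x$, let $P_x\in\F_2[X_1,\dots,X_r]$ be the multilinear polynomial with $P_x(i)=x_i$ for all $i\in\bits^r$. The blocks are $w_z=P_x(z)$ for $z\in\F^r$.

Let $U$ be the space of univariate polynomials $a$ over $\F$ of degree at most $r$ with $a(0)\in\F_2$. Put $e(a)=a(0)$, and $\beta_t(a)=a(t)$ for $t\in I=\F\setminus\{0\}$. For every $i\in\bits^r$ and $u\in\F^r$, the codeword contains the table $A_{i,u}$ of the polynomial $P_x(i+tu)$ in the variable $t$.

There are $2^{r+rk}$ tables, and
\[
\dim V=rk+1+(2^k-1)|\cL|=O_\gamma(rk).
\]
One copy of the list of probe bits has length $2^{O_\gamma(rk)}$ as well. Hence $m=2^{O_\gamma(rk)}=n^{O_\gamma(\log\log n)}$.

To decode $x_i$, choose uniform $u\in\F^r$, $t\in I$, and $f\in V$. Run $\Compare(t)$ on the block $w_{i+tu}$, answering a question $\varphi$ by $A_{i,u}(f)+A_{i,u}(f+\varphi)$. This reads three table bits and one base bit. The point $i+tu$ is uniform in $\F^r$.

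\begin{lemma}\label{lem:four}
This code is a $(4,\gamma/8,9/16-\gamma)$-RLDC.
\end{lemma}
\begin{proof}
Perfect completeness follows from the first part of Lemma~\ref{lem:compare}. For relaxed decoding, suppose that the base part encodes $x$ and that the tables are arbitrary. Fix $u$. By Lemma~\ref{lem:spectral}, we may assume that the questions are answered by a function $Z$ drawn from the spectral distribution of the received table. This distribution does not depend on $t$ or on the seed. Fix $Z$, and let $a$ be its label.

If $a(0)=x_i$, Lemma~\ref{lem:compare} bounds the error by $7/16+\gamma/4$ for every $t$. If $a(0)\ne x_i$, then $a(t)$ and $P_x(i+tu)$ are distinct polynomials of degree at most $r$. They agree on at most a $\gamma/4$ fraction of $I$, and the same bound holds for all other $t$. Adding $4\delta=\gamma/2$ for errors in the base part gives a total of at most $7/16+\gamma$.
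\end{proof}

\subsection{The Code is not Locally Decodable}

\begin{claim}\label{clm:vanish}
For all nonzero $z_1,\dots,z_k\in\F$, there is a multilinear $R\in\F_2[X_1,\dots,X_k]$ with $R(0)=1$ and $R(z_1,\dots,z_k)=0$.
\end{claim}
\begin{proof}
Let $W_j$ be the $\F_2$-span of the products $\prod_{h\in S}z_h$ over $S\subseteq[j]$. Then $W_0=\F_2$ and $W_j=W_{j-1}+z_jW_{j-1}$. Since $\F$ has dimension $k$, some $j\in[k]$ has $W_j=W_{j-1}$. Multiplication by $z_j$ is then a bijection of $W_{j-1}$. Thus $1=z_jR'(z_1,\dots,z_{j-1})$ for a multilinear $R'$ over $\F_2$. Take $R=1+X_jR'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
By Lemma~\ref{lem:four}, only the second statement remains. Call $z\in\F^r$ \emph{typical} if it has at least $r/2$ nonzero coordinates. The fraction of other points is at most $2^r|\F|^{-r/2}=o(1)$. Corrupt $C(x)$ by zeroing all tables and all probe bits of points that are not typical. This changes $o(m)$ positions. Every remaining bit is a function of $P_x(z)$ for one typical $z$.

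Let $q\le r/(2k)$, and consider any $q$ typical points. We can greedily assign them disjoint sets of $k$ coordinates, so that each point is nonzero on its own set. Multiplying the polynomials given by Claim~\ref{clm:vanish}, we obtain a multilinear polynomial over $\F_2$ that equals $1$ at the origin and vanishes at all $q$ points. It is $P_{x^*}$ for some message $x^*$.

Now let $x$ be uniform, and fix the coins of a $q$-query decoder for the index $i=0^r$. Each transcript involves at most $q$ typical points. Adding the corresponding $x^*$ to $x$ preserves this transcript and flips $x_i$. So $x_i$ is uniform given the transcript, and the decoder succeeds with probability at most $1/2$ for some $x$. Finally, $r/(2k)\ge\log n/(3\log\log n)$ for large $n$.
\end{proof}

\begin{remark}
The constant $1/2$ in Theorem~\ref{thm:three} is optimal. Omit the first question of $\Compare$ and always proceed as if $s=0$. The output is then $e(a)$ when $\beta_t(a)=w$, and uniform otherwise. The proof of Lemma~\ref{lem:four} shows that the same code is a $(3,\gamma/8,1/2-\gamma)$-RLDC.
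\end{remark}

\section{A Five-Query RLDC of Polynomial Length}\label{sec:five}

We now prove Theorem~\ref{thm:five}. Let $C_0\colon\F_2^n\to\F_2^N$ be the linear code of Theorem~\ref{thm:linear}. In this section, $\cT_i$ denotes the tree distribution of its decoder.

\subsection{The Game}

For an index $i$ and a message $x$, define a game $G_{i,x}$ as follows. The referee draws $T\sim\cT_i$ and an independent uniform $j\in[N]$. It sets $S=\Pos(T)\cup\{j\}$ and draws a uniform $j'\in S$. Alice receives $(T,j)$ and answers with a string in $\F_2^S$. Bob receives $j'$ and answers with a bit. They win if both of the following hold.
\begin{enumerate}
\item Alice's string is $C_0(x')_S$ for some $x'$ with $x'_i\ne x_i$ and $C_0(x')_j=C_0(x)_j$.
\item Alice's string agrees with Bob's bit at $j'$.
\end{enumerate}
The distribution of the questions does not depend on $x$.

\begin{claim}\label{clm:game}
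The value of $G_{i,x}$ is at most $1-2^{-q_0}\min\{\delta_0,2/3\}$.
\end{claim}
\begin{proof}
It suffices to consider deterministic strategies, so Bob's strategy is a word $y\in\F_2^N$. If $\HAM(y,C_0(x))>\delta_0N$, then $y_j\ne C_0(x)_j$ with probability at least $\delta_0$. Otherwise, $T$ outputs $x_i$ or $\bot$ on $y$ with probability at least $2/3$, whereas it outputs $1+x_i$ on every string satisfying the first condition. In both cases, with probability at least $\min\{\delta_0,2/3\}$ the string $y_S$ violates the first condition. Alice must then violate it too, or disagree with $y$ somewhere on $S$. Since $|S|\le2^{q_0}$, the claim follows.
\end{proof}

By Theorem~\ref{thm:raz}, there is a constant $k=k(\gamma)$ such that the $k$-fold repetition of every $G_{i,x}$ has value at most $(\gamma/2)^2$. Write $u=((T_1,j_1),\dots,(T_k,j_k))$ for Alice's question in the repeated game, with associated sets $S_1,\dots,S_k$. Write $v=(j_1',\dots,j_k')$ for Bob's question.

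\subsection{The Code and its Decoder}

We use the layout of Section~\ref{sec:tools}. Let $\Gamma=\F_2^k$, and let $\cL$ consist of all linear maps $\Gamma\to\F_2^2$. The blocks are
\[
w_z=(C_0(x)_{z_1},\dots,C_0(x)_{z_k}),\qquad z\in[N]^k.
\]
For each $i$ and each possible question $u$, let $U$ be the image of the linear map
\[
x'\longmapsto a_u(x')=(C_0(x')_{S_1},\dots,C_0(x')_{S_k}).
\]
Put $e(a_u(x'))=x'_i$. This is well defined because $T_1$ computes $x'_i$ from $C_0(x')_{S_1}$, and it is linear because $C_0$ is linear. We use a single map $\beta\colon U\to\Gamma$, which reads the entries at $j_1,\dots,j_k$, and we drop the index $t$. Similarly, $\pi_v\colon U\to\Gamma$ reads the entries at $j_1',\dots,j_k'$.

The codeword contains the table $A_{i,u}$ of $a_u(x)$ for all $i$ and $u$. For each $v\in[N]^k$, it also contains the table $B_v\colon\Gamma^*\to\F_2$ given by $B_v(g)=g(w_v)$. All tables have constant size. There are $N^{O(1)}$ trees of depth at most $q_0$, so the length is $m=n^{O_\gamma(1)}$.

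To decode $x_i$, sample $(u,v)$ as in the repeated game. Write $A=A_{i,u}$, $B=B_v$, and $w=w_{(j_1,\dots,j_k)}$. The index of this block is uniform in $[N]^k$. Read $A(f)$ at a uniform point $f$. The decoder can now ask two kinds of question about a vector $\varphi\in V$.
\begin{itemize}
\item A \emph{direct} question costs one more query. Its answer is $A(f)+A(f+\varphi)$.
\item A \emph{cross-checked} question costs two more queries. Its answer is
\[
A(f)+A(f+\varphi+g\circ\pi_v)+B(g),
\]
where $g\in\Gamma^*$ is uniform and freshly chosen.
\end{itemize}
The decoder runs one of the following tests.
\begin{description}
\item[Test 1 (probability $0.48$).] Run $\Compare$ on $w$, with the first question direct and the second cross-checked.
\item[Test 2 (probability $0.48$).] Choose a uniform seed $(L,c,\ell)$. Ask the direct question $e$ and the cross-checked question $\ell\circ\beta$, and read $\ell(w)$. Output the first answer if the second equals $\ell(w)$, and $\bot$ otherwise.
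\item[Test 3 (probability $0.04$).] Ask the cross-checked questions $e$ and $0$. Output the first answer if the second is $0$, and $\bot$ otherwise.
\end{description}
Each test makes five queries, including the query to $A(f)$.

\subsection{Analysis}

For $b\in\Gamma$, let $\widehat B(b)=\E_{g\in\Gamma^*}(-1)^{B(g)+g(b)}$. By Parseval's identity, $\sum_b\widehat B(b)^2=1$.

\begin{claim}\label{clm:noise}
Fix $u$, $v$, and arbitrary tables $A$ and $B$. In each test, the answers are distributed as in the following experiment. Draw $Z$ from the spectral distribution of $A$, let $a$ be its label, and put
\[
\lambda=\widehat B(\pi_v(a)),\qquad\theta=\frac{1+\lambda}2.
\]
Answer a direct question $\varphi$ by $Z(\varphi)$. Answer a cross-checked question $\varphi$ by $Z(\varphi)$, flipped independently with probability $1-\theta$.
\end{claim}
\begin{proof}
Condition on the seed and on the functions $g$, and apply Lemma~\ref{lem:spectral}. A cross-checked answer becomes $Z(\varphi)+g(\pi_v(a))+B(g)$. The distribution of $Z$ does not depend on the conditioning. Given $Z$, the bits $g(\pi_v(a))+B(g)$ are therefore independent of each other and of the seed. Each is $0$ with probability $\theta$.
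\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
On an uncorrupted codeword we have $Z=Z_{a_u(x)}$ and $\theta=1$, so all three tests output $x_i$.

Now suppose that the base part encodes $x$ and that the tables are arbitrary. Use the experiment of Claim~\ref{clm:noise}, and condition on $u$, $v$, and $Z$. The probability of the wrong output $1+x_i$ is bounded as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & Test 1 & Test 2 & Test 3\\ \hline
(a)\ \ $e(a)=x_i$ & $1$ & $0$ & $1/4$\\
(b)\ \ $e(a)\ne x_i$ and $\beta(a)\ne w$ & $7/16$ & $1/2$ & $1$\\
(c)\ \ $e(a)\ne x_i$ and $\beta(a)=w$ & $\theta$ & $\theta$ & $\theta^2$
\end{tabular}
\end{center}
We justify the columns in order.

In Test 1, flipping the second answer exchanges the outputs $0$ and $1$ and leaves $\bot$ unchanged. Since $\cL$ is $0$-good, the second part of Lemma~\ref{lem:compare} gives the entry in row (b). In row (c), the first part of that lemma shows that a wrong output requires an unflipped answer.

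Test 2 outputs only $e(a)$ or $\bot$, which gives row (a). Its check passes with probability $1/2$ in row (b), because $\ell(\beta(a)+w)$ is uniform. In row (c) it passes with probability $\theta$.

Test 3 errs with probability $\theta(1-\theta)\le1/4$ in row (a), and with probability $\theta^2$ in the other rows.

With the weights of the tests, the error is at most $0.48+0.01=0.49$ in case (a), and at most $0.21+0.24+0.04=0.49$ in case (b). In case (c) it is at most
\[
0.96\,\theta+0.04\,\theta^2=0.49+0.5\,\lambda+0.01\,\lambda^2\le0.49+|\lambda|.
\]
Let $\mathcal C$ be the event that case (c) occurs. By the Cauchy--Schwarz inequality, the overall error is at most
\begin{equation}\label{eq:final}
0.49+\E\big[|\lambda|\,\mathbf 1[\mathcal C]\big]\le0.49+\sqrt{\E\big[\lambda^2\,\mathbf 1[\mathcal C]\big]}.
\end{equation}

To bound the last term, we use the received tables as a strategy in the repeated game. Given $u$, Alice draws $Z$ from the spectral distribution of $A_{i,u}$ and answers with its label $a$. Given $v$, Bob answers $b\in\Gamma$ with probability $\widehat{B_v}(b)^2$. They win all $k$ copies whenever $\mathcal C$ occurs and $b=\pi_v(a)$. This has probability exactly $\E[\lambda^2\,\mathbf 1[\mathcal C]]$, which is therefore at most $(\gamma/2)^2$.

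Hence \eqref{eq:final} is at most $0.49+\gamma/2$. Errors in the base part add at most $4\delta=\gamma/2$, so the code is a $(5,\gamma/8,0.51-\gamma)$-RLDC.
\end{proof}

\begin{thebibliography}{GMWZ25}
\small

\bibitem[AGKM23]{AGKM23} O. Alrabiah, V. Guruswami, P. Kothari, and P. Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. In \emph{STOC}, 2023.

\bibitem[AS21]{AS21} V. Asadi and I. Shinkar. Relaxed locally correctable codes with improved parameters. In \emph{ICALP}, 2021.

\bibitem[BBC+26]{BBC26} A. Block, J. Blocki, K. Cheng, E. Grigorescu, X. Li, Y. Zheng, and M. Zhu. Exponential lower bounds for 2-query relaxed locally decodable codes. arXiv:2602.20278, 2026. Extended abstract in \emph{CCC}, 2023.

\bibitem[BGH+06]{BGHSV06} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.}, 36(4), 2006.

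\bibitem[BPP26]{BPP26} M. Ball, V. Podolskii, and M. Prior. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

\bibitem[BRS11]{BRS11} B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem[CLM26]{CLM26} K. Cheng, X. Li, and S. Mao. When relaxation does not help: RLDCs with small soundness yield LDCs. arXiv:2603.03717, 2026.

\bibitem[Efr12]{Efr12} K. Efremenko. 3-query locally decodable codes of subexponential length. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem[GGK19]{GGK19} O. Goldreich, T. Gur, and I. Komargodski. Strong locally testable codes with relaxed local decoders. \emph{ACM Trans. Comput. Theory}, 11(3), 2019.

\bibitem[GGS26]{GGS26} G. Goldberg, T. Gur, and S. Saraogi. Lower bounds for adaptive relaxed locally decodable codes via the capped Horvitz--Thompson estimator. arXiv:2611.04678, 2026.

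\bibitem[GKMM25]{GKMM25} E. Grigorescu, V. Kumar, P. Manohar, and G. Mon. Relaxed vs.\ full local decodability with few queries: equivalence and separations for linear codes. arXiv:2511.02633, 2025.

\bibitem[GLST98]{GLST98} V. Guruswami, D. Lewin, M. Sudan, and L. Trevisan. A tight characterization of NP with 3 query PCPs. In \emph{FOCS}, 1998.

\bibitem[GMWZ25]{GMWZ25} T. Gur, D. Minzer, G. Weissenberg, and K. Z. Zheng. 3-query RLDCs are strictly stronger than 3-query LDCs. arXiv:2512.12960, 2025.

\bibitem[Gol24]{Gol24} G. Goldberg. Linear relaxed locally decodable and correctable codes do not need adaptivity and two-sided error. In \emph{RANDOM}, 2024.

\bibitem[GRR20]{GRR20} T. Gur, G. Ramnarayan, and R. Rothblum. Relaxed locally correctable codes. \emph{Theory of Computing}, 16(18), 2020.

\bibitem[H{\aa}s01]{Has01} J. H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM}, 48(4), 2001.

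\bibitem[Kho01]{Kho01} S. Khot. Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. In \emph{FOCS}, 2001.

\bibitem[KT00]{KT00} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In \emph{STOC}, 2000.

\bibitem[KW04]{KW04} I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. \emph{J. Comput. Syst. Sci.}, 69(3), 2004.

\bibitem[Raz98]{Raz98} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem[ST00]{ST00} A. Samorodnitsky and L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. In \emph{STOC}, 2000.

\bibitem[Yek08]{Yek08} S. Yekhanin. Towards 3-query locally decodable codes of subexponential length. \emph{J. ACM}, 55(1), 2008.

\end{thebibliography}

\end{document}
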